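# Actuator-Dependent Regret for Self-Exploring Linear-Quadratic Control under Sparse Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to control a large sparse system can be much cheaper than its number of parameters suggests. We study episodic continuous-time linear-quadratic control with $d$ states, $p$ inputs and at most $s$ nonzero coefficients per row of the dynamics. Kirschstein (2026) bounds the regret over $M$ episodes by order $ds\log(dM)\log M$, provided that the closed-loop data satisfy a restricted eigenvalue condition. We assume instead that the system has bounded scale and is self-exploring, with known constants and known $s$. Let $c\ge s$ bound the number of nonzeros per column, so that $c=d$ imposes no restriction. We give an algorithm whose regret is

$$O\big(\min\{ds,\,pc\}\log M+\min\{ds,\,psc\}\log d\big)$$

in expectation and at any fixed confidence level. This always saves a logarithmic factor. On networks of bounded degree it also replaces the state dimension by the number of actuators. Under continuous observation and for $c\ge2$, we prove two minimax lower bounds. The first term is optimal for large $M$ when $2p\le d$. Both terms are optimal, in the worst case over cost matrices, when $pc^2$ is smaller than $\min\{d,M\}$ by a power of $d$.

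## Notation

| Symbol | Meaning |
|---|---|
| $d$, $p$, $q=d+p$ | State, control and regressor dimensions |
| $\Theta_\star=[A_\star\ B_\star]$, $\mathcal S$ | True parameter matrix and its support |
| $s$, $c$ | Bounds on the row and column support sizes |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_\infty$ | Euclidean or spectral norm, Frobenius norm, largest absolute entry |
| $\langle X,Y\rangle$ | $\operatorname{tr}(X^\top Y)$ |
| $X_{\mathcal S}$ | $X$ with the entries outside $\mathcal S$ set to zero |
| $L$ | Scale bound in Assumptions 1 and 2 |
| $C$ | Positive constant depending only on $L$, which may change between occurrences |

# 1 Introduction

## 1.1 The Price of Learning a Network

A reinforcement learning agent pays for its ignorance while it acts. Regret measures this payment as the accumulated excess cost over a controller that knows the dynamics. For mechanical structures and power networks, the dependence of regret on the size of the system matters as much as its growth in time.

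Kirschstein (2026) showed how sparsity helps. His algorithm SAMBL plans with a row-wise LASSO estimate. By his Theorem 1, its regret is, with probability $1-\delta$, of order

$$ds\,\log\big((d+p)Md/\delta\big)\,\log M. \tag{1.1}$$

The theorem assumes score concentration, closed-loop regularity and a restricted eigenvalue condition on the data that the algorithm generates. The last condition is not proved for the empirical design, and the dependence of the hidden constants on the dimension is not tracked.

## 1.2 The Promise of Few Actuators

The factor $ds$ in (1.1) charges the agent equally for every coupling in the network. A parameter error causes regret only through the feedback gain, however, and the gain has just $p$ rows. We show that regret is controlled by a weighted parameter error whose weight matrices have trace of order $p$.

To benefit from these weights, the estimator must keep its error on the true support. A bound on the Euclidean error of each row does not ensure this, because false entries from many rows could gather in one heavily weighted column. We therefore estimate the dynamics entry by entry.

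## 1.3 Related Work

### 1.3.1 Logarithmic Regret in Episodic Control

Basei et al. (2022) identified the self-exploration property of finite-horizon linear-quadratic (LQ) control and obtained regret $O(\log M\log\log M)$. Szpruch et al. (2021) obtain expected regret $O(\log^2M)$ for self-exploring linear-convex problems. Blanchet et al. (2026) obtain $O(\log M\log\log M)$ for a class of discretised diffusions, uniformly in the step size. These results concern the growth in $M$ and do not exploit sparsity. The quadratic conversion of parameter error into regret, which we refine, appears in Mania et al. (2019) and Basei et al. (2022).

### 1.3.2 Sparsity in Adaptive Control

The closest result is (1.1). For a single trajectory of a sparse system, Ibrahimi et al. (2012) prove square-root regret that is linear in $d$. Logarithmic dependence on the ambient dimension is known under other kinds of structure. Efroni et al. (2022) bound the sample complexity when most states are irrelevant to the optimal controller. Boveiri & Mohajerin Esfahani (2026) obtain square-root regret when a structured uncertainty enters through a known control channel. In our setting, both system matrices are unknown, they may have $ds$ nonzeros, and the optimal gain may be dense.

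### 1.3.3 Structured Estimation and Excitation

Our estimator is assembled from known ideas. It starts with iterative hard thresholding (Blumensath & Davies, 2009), whose small bias on large coefficients was studied by Ndaoud (2020). It then uses the Dantzig selector (Candès & Tao, 2007), with the sup-norm argument of Lounici (2008), followed by debiasing (Zhang & Zhang, 2014; Javanmard & Montanari, 2014).

Predictable debiasing weights for adaptive data come from Deshpande et al. (2018, 2023). We choose ours by Blackwell's (1956) approachability principle and Spencer's (1977) hyperbolic cosine potential. This avoids the $\ell_1$ constraint on the weights in Deshpande et al. (2023). A sum of logarithms in place of a product is familiar from sparse online regression (Gerchinovitz, 2013). Our minimal correction of the greedy policy resembles controlled variance pricing (den Boer & Zwart, 2014).

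## 1.4 Contributions and Outline

Chapter 2 collects the standard facts we use. The contributions are as follows.

- **An algorithm with guaranteed excitation (Chapter 3).** A small correction of the Riccati gain makes the expected Gram matrix of every episode well conditioned, whatever the current estimate. This holds for systems of bounded scale, observed continuously or on a sufficiently fine Euler–Maruyama grid.
- **A regret bound governed by the actuators (Sections 4.1–4.3).** If the system is also self-exploring, Theorem 1 replaces (1.1) by $\min\{ds,pc\}\log(eM)+\min\{ds,psc\}\log(ed/\delta)$, with a dimension-free constant. It needs no restricted eigenvalue assumption, minimum signal strength or accurate initial estimate.
- **Matching lower bounds (Section 4.4).** These hold under continuous observation. With row sparsity alone and $2p\le d$, the minimax regret for large $M$ has order $d\min\{s,p\}\log M$. With $s\ge2$ nonzeros per row and column, $\min\{d,M\}\ge d^\alpha ps^2$ for a fixed $\alpha>0$, and $d$ large, it has order $ps\log M+ps^2\log d$ in the worst case over costs.

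# 2 Background

## 2.1 The Linear-Quadratic Regulator

Fix cost matrices $\mathbf Q\succeq0$ and $\mathbf R\succ0$. For $\Theta=[A\ B]$, the Riccati equation

$$-\dot P=A^\top P+PA-PB\mathbf R^{-1}B^\top P+\mathbf Q,\qquad P(T)=0, \tag{2.1}$$

has a unique solution $P_\Theta\succeq0$. The optimal gain is $K_\Theta=-\mathbf R^{-1}B^\top P_\Theta$. We write $P_\star,K_\star$ for their values at $\Theta_\star$. For the control problem of Section 3.1, completing the square gives the following identity (Yong & Zhou, 1999, Chapter 6).

**Fact B.1 (Excess cost).** *Every square-integrable non-anticipating control satisfies*

$$J(u)-J_\star=\mathbb E\int_0^T\big\|\mathbf R^{1/2}\big(u(t)-K_\star(t)x(t)\big)\big\|^2\,dt .$$

## 2.2 Concentration and Testing

Let $\|X\|_{\psi_a}=\inf\{t>0:\mathbb E e^{|X/t|^a}\le2\}$. Then $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. We call $X$ *$n$-concentrated* if

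$$\mathbb P(|X|>t)\le2\exp\big(-n\min\{t,t^2\}/C_0\big)\qquad\text{for all }t>0.$$

Here $C_0$ depends only on $L$, and never on the tuning constants of the algorithm.

**Fact B.2 (Bernstein's inequality).** *Suppose that adapted variables $X_1,\dots,X_n$ satisfy $\mathbb E[e^{\beta X_m}\mid\mathcal F_{m-1}]\le e^{C\beta^2}$ for $|\beta|\le1/C$. Then their average is $n$-concentrated. The hypothesis holds for martingale differences with bounded conditional $\psi_1$ norm.*

This follows by iterated conditioning and Chernoff's bound (see Vershynin, 2018, Chapter 2).

**Fact B.3 (Gaussian Gram matrices; Vershynin, 2018, Theorem 4.6.1).** *Let $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ be independent in $\mathbb R^k$, with $n\ge Ck$. Then $\sum_mx_mx_m^\top\succeq n\Sigma/2$ with probability at least $0.99$.*

The lower bounds also use $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. For two well-posed diffusions with unit noise and the same initial law, Girsanov's theorem bounds $\mathrm{KL}$ by half the expected integral of the squared drift difference.

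# 3 Method

We state the problem (Section 3.1), describe the algorithm (Section 3.2), and show that its data are always informative (Section 3.3).

## 3.1 Problem Formulation

**Dynamics.** Each episode runs the system

$$dx=(A_\star x+B_\star u)\,dt+\sigma\,dw,\qquad t\in[0,T],$$

with a fresh Brownian motion $w$ and an independent initial state $x_0$ from a fixed unknown law.

**Sparsity.** Each row of $\Theta_\star$ has at most $s$ nonzeros and each column at most $c$, where $1\le s\le c\le d$. The choice $c=d$ gives the row-sparse model of Kirschstein (2026).

**Cost and regret.** A policy $\pi$ costs $J(\pi)=\mathbb E\int_0^T(x^\top\mathbf Qx+u^\top\mathbf Ru)\,dt$, and $J_\star$ is the optimal cost. Policies $\pi_1,\dots,\pi_M$ have regret $R_M=\sum_{m\le M}(J(\pi_m)-J_\star)$.

**Assumption 1 (Bounded scale).** For some $L\ge1$, the matrices $A_\star,B_\star,\mathbf Q,\mathbf R,\mathbf R^{-1}$ have spectral norm at most $L$. Moreover, $\sigma,T\in[1/L,L]$ and $\|v^\top x_0\|_{\psi_2}\le L\|v\|$ for all $v$.

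**Assumption 2 (Self-exploration).** $B_\star^\top\mathbf QB_\star\succeq I_p/L$.

Assumption 2 is a quantitative form of the identifiability condition in Section 3.3 of Kirschstein (2026). It implies $p\le d$. Both assumptions are in force throughout. The agent knows $\mathbf Q,\mathbf R,T,L$ and $s$, but need not know $c$ or $M$.

## 3.2 The Algorithm

### 3.2.1 Regression Data

We treat two observation models together. For a step $\Delta t>0$ dividing $T$, let $\underline t=\Delta t\lfloor t/\Delta t\rfloor$. For $\Delta t=0$, let $\underline t=t$. Under a gain $K$, the data obey

$$dx=\Theta_\star z(t)\,dt+\sigma\,dw,\qquad z(t)=\begin{bmatrix}x(\underline t)\\K(\underline t)x(\underline t)\end{bmatrix}.$$

The case $\Delta t=0$ is continuous observation. The case $\Delta t>0$ follows the convention of Kirschstein (2026): data come from the Euler–Maruyama scheme, and policies are charged the continuous-time cost $J$. Each episode yields the statistics

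$$\Gamma=\int_0^Tzz^\top dt,\qquad Y=\int_0^Tdx\,z^\top=\Theta_\star\Gamma+\sigma\int_0^Tdw\,z^\top .$$

For $\Delta t>0$, both are finite sums over the grid.

### 3.2.2 The Lifted Riccati Planner

Let $\rho,\gamma$ be the constants of Lemma 1 below. Set $\mathcal I_1=[T-2\rho,T-\rho)$ and $\mathcal I_2=[T-\rho,T)$. We measure the time variation of a gain by its *contrast*

$$\mathsf D(K)=\frac1\rho\int_{\mathcal I_1}K\,dt-\frac1\rho\int_{\mathcal I_2}K\,dt\in\mathbb R^{p\times d}.$$

The gain $\operatorname{Plan}(\hat\Theta)$ is computed in three steps.

1. Clip the singular values of both blocks of $\hat\Theta$ at $2L$. The result $\Theta^\circ$ is the Frobenius projection onto the convex set $\mathcal K=\{[A\ B]:\|A\|,\|B\|\le2L\}$.
2. Compute $K^\circ=K_{\Theta^\circ}$ and a thin singular value decomposition $\mathsf D(K^\circ)=O_1\operatorname{diag}(\varsigma_a)O_2^\top$.
3. Return $K=K^\circ+K^+\mathbf 1_{\mathcal I_1}(t)$, where $K^+=O_1\operatorname{diag}((\gamma-\varsigma_a)_+)O_2^\top$.

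All $p$ singular values of $\mathsf D(K)=\mathsf D(K^\circ)+K^+$ are then at least $\gamma$.

### 3.2.3 Thresholded Estimation

Let $\kappa\in(0,1)$ be the constant of Lemma 2 below. Put $\varepsilon=\kappa^2/2$ and $\ell=\log(ed/\delta)$ for a failure level $\delta\in(0,1)$. Episodes are grouped into batches $k=0,1,\dots$ of size $n_k$, where

$$n_k=\lceil C_4\ell(1+\varepsilon)^k\rceil,\qquad \ell_k=\ell+\log n_k,\qquad\lambda_k=C_1\sqrt{\ell_k/n_k},\qquad\tau_k=C_3\sqrt{\ell/n_k}.$$

Batch $k$ is *early* if $n_k<C_2s^2\ell$, and *late* otherwise. The constants $C_1,C_2,C_3,C_4\ge1$ are chosen sufficiently large in this order, depending only on $L$. In particular, $\tau_k\le1$. The map $\mathcal T_\tau$ sets every entry of absolute value at most $\tau$ to zero. Within batch $k$, we index episodes by $m=1,\dots,n_k$.

**Early batches.** Take one thresholded gradient step,

$$\hat\Theta_{k+1}=\operatorname{Proj}\,\mathcal T_{\tau_k}\Big(\hat\Theta_k+\frac\kappa{n_k}\sum_m(Y_m-\hat\Theta_k\Gamma_m)\Big), \tag{3.1}$$

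where $\operatorname{Proj}$ projects each row onto the Euclidean ball of radius $2L$.

**Late batches.** Reweight the episodes so that their Gram matrices average to nearly the identity. Let $\beta=\sqrt{\ell_k/n_k}$ and $Z_0=0\in\mathbb R^{q\times q}$. Before episode $m$, form the entrywise hyperbolic sine $G_m=\sinh(\beta Z_{m-1})$ and a full singular value decomposition $G_m=O_1DO_2^\top$. Set

$$\Omega_m=-\kappa^{-1}O_1O_2^\top,\qquad Z_m=Z_{m-1}+\Gamma_m\Omega_m-I.$$

At the end of the batch, let $\bar\Gamma=n_k^{-1}\sum_m\Gamma_m\Omega_m$ and $\bar Y=n_k^{-1}\sum_mY_m\Omega_m$. Let row $i$ of $\tilde\Theta$ solve the linear program

$$\min_\theta\|\theta\|_1\quad\text{subject to}\quad\|\bar Y_{i,:}-\theta^\top\bar\Gamma\|_\infty\le\lambda_k,$$

or be zero if the program is infeasible. Then debias and threshold:

$$\hat\Theta_{k+1}=\mathcal T_{\tau_k}\big(\bar Y-\tilde\Theta(\bar\Gamma-I)\big). \tag{3.2}$$

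All ties are broken by fixed measurable rules.

### 3.2.4 Full Algorithm

> **Algorithm 1.** Set $\hat\Theta_0=0$. For $k=0,1,2,\dots$:
>
> 1. Run $n_k$ episodes with the linear feedback gain $\operatorname{Plan}(\hat\Theta_k)$.
> 2. Compute $\hat\Theta_{k+1}$ by (3.1) if the batch is early, and by (3.2) if it is late.

Apart from matrix arithmetic, the algorithm needs a bounded number of singular value decompositions per episode, and at most $d$ linear programs and one Riccati solve per batch.

## 3.3 Identifiability Considerations

The first lemma shows that the optimal gain needs no lifting. The second shows that every lifted gain excites all parameters.

**Lemma 1 (Contrast of the optimal gain).** *For $\Theta\in\mathcal K$, the functions $P_\Theta$, $K_\Theta$ and their first two time derivatives have norm at most $C$. There are $\rho\in(0,1/(4L)]$ and $\gamma\in(0,1)$, depending only on $L$, such that all $p$ singular values of $\mathsf D(K_\star)$ are at least $\gamma$.*

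*Proof.* Comparison with the zero control gives $0\preceq P_\Theta(t)\preceq\int_0^{T-t}e^{A^\top r}\mathbf Qe^{Ar}dr\preceq CI$. The derivative bounds follow from (2.1).

Consequently $P_\star(T-r)=r\mathbf Q+O(r^2)$, and

$$\|\mathsf D(K_\star)+\rho\mathbf R^{-1}B_\star^\top\mathbf Q\|\le C\rho^2.$$

For a unit vector $v$, let $y=\mathbf R^{-1}v$, so that $\|y\|\ge1/L$. By Assumption 2,

$$\|y\|^2/L\le(B_\star y)^\top\mathbf QB_\star y\le L\|y\|\,\|\mathbf QB_\star y\|.$$

Hence $\|\mathsf D(K_\star)^\top v\|\ge\rho L^{-3}-C\rho^2$. Take $\rho$ small and $\gamma=\rho/(2L^3)$. ∎

**Lemma 2 (Uniform excitation).** *There are $\Delta_0,\kappa\in(0,1)$, depending only on $L$, with the following property. If $\Delta t\le\Delta_0$, then for every $\hat\Theta$ an episode under $\operatorname{Plan}(\hat\Theta)$ satisfies*

$$\|v^\top z(t)\|_{\psi_2}\le C\|v\|\quad\text{for all }v,t,\qquad\kappa I\preceq\mathbb E\Gamma\preceq\kappa^{-1}I.$$

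*Proof.* By Lemma 1, the gain $K$ has norm and total variation at most $C$. The state has the form

$$x(\underline t)=\Phi x_0+\sigma\int_0^{\underline t}\Phi_r\,dw(r),$$

where $\Phi$ and $\Phi_r$ are deterministic closed-loop transition matrices. For $\Delta t>0$, they are products of at most $T/\Delta t$ factors $I+\Delta t(A_\star+B_\star K)$. If $\Delta_0$ is small, these matrices and their inverses have norm at most $C$. This gives both upper bounds. It also gives $\mathbb E\,x(\underline t)x(\underline t)^\top\succeq I/C$ for $t\ge T/2$.

Write $v=(v_A,v_B)$, and let $a_i$ be the average of $v_A+K(\underline t)^\top v_B$ over $\mathcal I_i$. By Jensen's inequality,

$$v^\top\mathbb E\Gamma\,v\ge\frac1C\int_{\mathcal I_1\cup\mathcal I_2}\|v_A+K(\underline t)^\top v_B\|^2dt\ge\frac{\|a_1\|^2+\|a_2\|^2}C.$$

The variation bound gives $\int_0^T\|K(t)-K(\underline t)\|dt\le C\Delta t$. For small $\Delta_0$, therefore,

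$$\|a_1-a_2\|\ge\|\mathsf D(K)^\top v_B\|-C\Delta t\|v_B\|\ge\tfrac\gamma2\|v_B\|.$$

Also $\|v_A\|\le\|a_1\|+C\|v_B\|$. Thus $\|v\|^2\le C(\|a_1\|^2+\|a_2\|^2)$. ∎

# 4 Regret Analysis

We first describe the estimation error (Section 4.1) and its price (Section 4.2). Summing over batches gives the upper bound (Section 4.3), and Section 4.4 proves the lower bounds. We assume $\Delta t\le\Delta_0$ throughout.

To prove the expectation and probability bounds together, we say that a variable $X\ge0$ is *controlled by* a number $b$ if

$$\mathbb EX\le Cb\qquad\text{and}\qquad\mathbb P(X>Cb)\le\delta/8.$$

## 4.1 Bounding the Estimation Error

We record some properties of the schedule. First, $q^2\le e^{2\ell}$. Since $n_k$ grows geometrically, for all real $\theta$ and $a>0$,

$$\sum_kn_k\theta^2\,\mathbf 1\{|\theta|\le a\tau_k\}\le Ca^2\ell. \tag{4.1}$$

Indeed, for $\theta\neq0$ only batches with $n_k\le a^2C_3^2\ell/\theta^2$ contribute. Next,

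$$\ell_k\le(4+\log y)\,\ell\qquad\text{if }n_k=y\,a\,\ell\text{ with }y\ge1,\ 1\le a\le d^2. \tag{4.2}$$

For a late batch, take $a=s^2$, so that $y\ge C_2$. Then $s^2\lambda_k^2\le C_1^2(4+\log y)/y$ and $n_k(s\lambda_k^2)^2\le C_1^4\ell(4+\log y)^2/y$. For large $C_2$, the late batches therefore satisfy

$$s\lambda_k\le\tfrac14,\qquad8s\lambda_k^2\le\tfrac14\tau_k,\qquad\sum_{k\text{ late}}n_k(s\lambda_k^2)^2\le C\ell. \tag{4.3}$$

**Lemma 3 (Weighted score).** *In a batch of $n$ episodes, let $\Omega_m$ be determined before episode $m$, with $\|\Omega_m\|\le1/\kappa$. Put*

$$\Xi=\frac1n\sum_m(Y_m-\Theta_\star\Gamma_m)\Omega_m.$$

*For every fixed $H$ with $\|H\|_F\le1$, the variable $\langle H,\Xi\rangle$ is $n$-concentrated given the earlier batches.*

*Proof.* Condition on the history before episode $m$. Its contribution is $X=\sigma\int(H\Omega_m^\top z)^\top dw$, with quadratic variation $[X]=\sigma^2\int\|H\Omega_m^\top z\|^2dt$. Applying Lemma 2 to each row of $H\Omega_m^\top$ gives $\|[X]\|_{\psi_1}\le C\|H\|_F^2\le C$.

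The exponential supermartingale satisfies $\mathbb Ee^{2\beta X-2\beta^2[X]}\le1$. By Cauchy–Schwarz, for $|\beta|\le1/C$,

$$\mathbb Ee^{\beta X}\le\big(\mathbb Ee^{2\beta^2[X]}\big)^{1/2}\le e^{C\beta^2}.$$

Apply Fact B.2. ∎

**Lemma 4 (Accumulated noise).** *Fix a deterministic set of $\nu$ batches. For each batch $k$ in it, let $X_{k,a}$ be at most $q^2$ variables that are determined by the end of the batch and are $n_k$-concentrated given the earlier batches. Let $\pi_{k,a}\ge0$ be deterministic, with $\sum_a\pi_{k,a}\le D$. Then $\sum_{k,a}\pi_{k,a}n_kX_{k,a}^2$ is controlled by $D(\nu+\ell)$.*

*Proof.* Integrating the tail gives $\mathbb E\,n_kX_{k,a}^2\le C$, which bounds the mean. For large $C_4$, the probability that some $|X_{k,a}|$ exceeds $1$ is at most $2q^2\sum_ke^{-n_k/C_0}\le\delta/16$.

The truncated variable $X'_{k,a}=n_k\min\{X_{k,a}^2,1\}$ exceeds $t$ with conditional probability at most $2e^{-t/C_0}$. Hence $\exp(X'_{k,a}/(2C_0))$ has conditional mean at most $3$. Convexity within each batch and iterated conditioning give

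$$\mathbb E\exp\Big(\frac1{2C_0D}\sum_{k,a}\pi_{k,a}X'_{k,a}\Big)\le3^\nu.$$

Apply Markov's inequality at level $\delta/16$. ∎

In the early batches, a cumulative Frobenius bound is enough.

**Proposition 1 (Early estimation error).** *There is an event $\mathcal E$ of probability at least $1-e^{-5\ell}$ such that*

$$\mathbf 1_{\mathcal E}\sum_{k\text{ early}}n_k\|\hat\Theta_{k+1}-\Theta_\star\|_F^2$$

*is controlled by $ds\ell$.*

*Proof.* Let $\Delta_k=\hat\Theta_k-\Theta_\star$. Its rows have norm at most $4L$. Let $\Sigma_k$ be the mean of $\Gamma_m$ in batch $k$, given the earlier batches. The argument of $\mathcal T_{\tau_k}$ in (3.1) equals

$$\Theta_\star+\Delta_k(I-\kappa\Sigma_k)+\zeta_k,\qquad\zeta_k=\kappa\Delta_k\Big(\Sigma_k-\frac1{n_k}\sum_m\Gamma_m\Big)+\kappa\Xi,$$

where $\Xi$ is as in Lemma 3 with $\Omega_m=I$. By Lemmas 2 and 3 and Fact B.2, each entry of $\zeta_k$ is conditionally $n_k$-concentrated. There are at most $1+\log(C_2s^2)/\log(1+\varepsilon)\le C\ell$ early batches. For large $C_3$, a union bound shows that

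$$\mathcal E=\{\|\zeta_k\|_\infty\le\varepsilon\tau_k\text{ for all early }k\}$$

has the stated probability.

*One entry.* If $y=\theta+g+\zeta$ and $|\zeta|\le\varepsilon\tau$, then

$$|\mathcal T_\tau(y)-\theta|\le\frac{|g|+|\zeta|\mathbf 1\{\theta\ne0\}}{1-\varepsilon}+|\theta|\,\mathbf 1\{|\theta|\le\tau/\varepsilon\}.$$

Only two cases need an argument. If $\theta=0$ and $|y|>\tau$, then $|g|\ge(1-\varepsilon)|y|$. If $|\theta|>\tau/\varepsilon$ and $|y|\le\tau$, then $|g+\zeta|\ge(1-\varepsilon)|\theta|$.

*Contraction.* We have $\|I-\kappa\Sigma_k\|\le1-2\varepsilon\le(1-\varepsilon)^2$, and the row projection does not increase the error. On $\mathcal E$, therefore,

$$\|\Delta_{k+1}\|_F\le(1-\varepsilon)\|\Delta_k\|_F+f_k,$$

where

$$f_k=2\|(\zeta_k)_{\mathcal S}\|_F+\Big(\sum_{i,j}\Theta_{\star,ij}^2\mathbf 1\{|\Theta_{\star,ij}|\le\tau_k/\varepsilon\}\Big)^{1/2}.$$

Multiply the recursion by $(1+\varepsilon)^{(k+1)/2}$, and note that $(1-\varepsilon)\sqrt{1+\varepsilon}\le1-\varepsilon/2$. The triangle inequality in $\ell_2$ over the early batches gives

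$$\sum_kn_k\|\Delta_{k+1}\|_F^2\le C\ell\|\Theta_\star\|_F^2+C\sum_kn_kf_k^2.$$

The first term is at most $Cd\ell$. In the second, the small coefficients contribute at most $Cds\ell$ by (4.1). The noise is controlled by $ds\ell$, by Lemma 4. ∎

For a late batch $k$, write $\Xi_k=\bar Y-\Theta_\star\bar\Gamma$.

**Lemma 5 (Balanced design).** *For each late batch, the event*

$$\mathcal E_k=\{\|\bar\Gamma-I\|_\infty\le\lambda_k,\ \|\Xi_k\|_\infty\le\lambda_k\}$$

*has probability at least $1-e^{-5\ell_k}$.*

*Proof.* Let $\Psi_m=\sum_{i,j}\cosh(\beta Z_{m,ij})$. Condition on the history before episode $m$, and let $\Sigma\succeq\kappa I$ be the conditional mean of $\Gamma_m$. With $G_m=O_1DO_2^\top$,

$$\langle G_m,\Sigma\Omega_m-I\rangle=-\kappa^{-1}\operatorname{tr}(DO_1^\top\Sigma O_1)-\operatorname{tr}G_m\le-\operatorname{tr}D+|\operatorname{tr}G_m|\le0.$$

Each entry of $\Gamma_m\Omega_m-I$ has conditional $\psi_1$ norm at most $C$, by Lemma 2. Also $\beta\le1/(4C_1)$ by (4.3). Apply the inequality

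$$\cosh(a+b)\le\cosh a+b\sinh a+(e^{|b|}-1-|b|)\cosh a$$

entrywise. The linear terms have a nonpositive total mean, so the conditional mean of $\Psi_m$ is at most $(1+C\beta^2)\Psi_{m-1}$. Thus $\mathbb E\Psi_{n_k}\le q^2e^{C\ell_k}$, with $C$ independent of $C_1$ once $C_1$ is large.

Since $Z_{n_k}=n_k(\bar\Gamma-I)$ and $\beta n_k\lambda_k=C_1\ell_k$, Markov's inequality gives

$$\mathbb P(\|\bar\Gamma-I\|_\infty>\lambda_k)\le2q^2e^{(C-C_1)\ell_k}.$$

Lemma 3 gives $\mathbb P(\|\Xi_k\|_\infty>\lambda_k)\le2q^2e^{-C_1^2\ell_k/C_0}$. Take $C_1$ large. ∎

The late error splits into noise on the large coefficients, a bias on the true support, and a negligible remainder.

**Proposition 2 (Late estimation error).** *For a late batch, let $\mathcal S_k=\{(i,j):|\Theta_{\star,ij}|>2\tau_k\}$. On $\mathcal E_k$,*

$$\hat\Theta_{k+1}-\Theta_\star=(\Xi_k)_{\mathcal S_k}+E_k+F_k,$$

*where the following hold.*

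*(i) $E_k$ is supported on $\mathcal S$. Its entries satisfy $|E_{k,ij}|\le\mu_{k,ij}$ for deterministic numbers with $\mu_{k,ij}\le3\tau_k$ and $\sum_{k\text{ late}}n_k\mu_{k,ij}^2\le C\ell$.*

*(ii) $\mathbb E[\mathbf 1_{\mathcal E_k}n_k\|F_k\|_F^2]\le\delta/8$.*

*Proof.* We drop the index $k$ from $n,\lambda,\tau$. On $\mathcal E_k$, each true row is feasible for its linear program. By $\ell_1$ minimality, the error $v$ of a row of $\tilde\Theta$ has no more $\ell_1$ mass off the true support than on it. Hence $\|v\|_1\le2s\|v\|_\infty$, and (4.3) gives

$$\|v\|_\infty\le\|v^\top\bar\Gamma\|_\infty+\lambda\|v\|_1\le2\lambda+\tfrac12\|v\|_\infty.$$

Thus $\|v\|_1\le8s\lambda$. The argument of $\mathcal T_\tau$ in (3.2) is

$$\Theta_\star+\Xi_k+(\Theta_\star-\tilde\Theta)(\bar\Gamma-I).$$

Write one entry as $\theta+\xi+h$, where $|h|\le8s\lambda^2\le\tau/4$.

*Case $|\xi|\le\tau/4$.* Set this entry of $F_k$ to zero. If $|\theta|>2\tau$, the entry survives thresholding and has error $\xi+h$. If $|\theta|\le2\tau$, it either vanishes, or it survives with $|\theta|>\tau/2\ge|\xi+h|$. In both situations its error is at most $|\theta|$. So we may take

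$$\mu_{k,ij}=|\theta|\,\mathbf 1\{|\theta|\le2\tau\}+8s\lambda^2$$

on $\mathcal S$, and (i) follows from (4.1) and (4.3).

*Case $|\xi|>\tau/4$.* Set this entry of $E_k$ to zero. The total error is at most $\tau+|\xi|+|h|\le6|\xi|$, so the entry of $F_k$ is at most $7|\xi|$ in absolute value.

Lemma 3 gives $\mathbb E(n\xi^2)^2\le C$. By Cauchy–Schwarz, the expectation in (ii) is at most $Cq^2\exp(-C_3^2\ell/(32C_0))$. This is at most $\delta/8$ for large $C_3$. ∎

## 4.2 Bounding the Per-Episode Regret

Let $r(\hat\Theta)$ be the excess cost of the gain $\operatorname{Plan}(\hat\Theta)$. The weights in the next bound depend only on the true system, which lets us sum the error of each entry over time.

**Proposition 3 (Actuator-weighted perturbation).** *There are deterministic positive semidefinite matrices $U\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{q\times q}$, with norms at most $C$ and traces at most $Cp$, for which the seminorm*

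$$N(E)=\big(\operatorname{tr}(E^\top UE)+\operatorname{tr}(EVE^\top)\big)^{1/2}$$

*has the following properties.*

*(i) For every $\hat\Theta$, we have $r(\hat\Theta)\le C\min\{p,\|\hat\Theta-\Theta_\star\|_F^2\}$.*

*(ii) If $\hat\Theta-\Theta_\star=E+F$ and $\|E\|\le L$, then $r(\hat\Theta)\le C\big(N(E)^2+\|F\|_F^2\big)$.*

*Proof.* Let $K=\operatorname{Plan}(\hat\Theta)$. Fact B.1 and Lemma 2, applied with $\Delta t=0$, give

$$r(\hat\Theta)\le C\int_0^T\|K-K_\star\|_F^2\,dt.$$

Both gains have $p$ rows and norm at most $C$, so $r(\hat\Theta)\le Cp$.

*The lift.* Let $o_a$ be the left singular vectors of $\mathsf D(K^\circ)$. By Lemma 1,

$$\gamma-\varsigma_a\le\|o_a^\top\mathsf D(K_\star)\|-\|o_a^\top\mathsf D(K^\circ)\|\le\|o_a^\top\mathsf D(K_\star-K^\circ)\|.$$

Summing the squared positive parts gives $\|K^+\|_F\le\|\mathsf D(K_\star-K^\circ)\|_F$. Hence

$$r(\hat\Theta)\le C\int_0^T\|K^\circ-K_\star\|_F^2\,dt. \tag{4.4}$$

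*The Riccati difference.* Write $\Theta^\circ-\Theta_\star=[\Delta_A\ \Delta_B]$ and $\Pi=P^\circ-P_\star$. For either system, let $S=B\mathbf R^{-1}B^\top$, and let $\Phi(r,t)$ be the transition matrix of $A-SP$. Subtracting the two Riccati equations yields

$$-\dot\Pi=(A_\star-S_\star P_\star)^\top\Pi+\Pi(A^\circ-S^\circ P^\circ)+\Upsilon,$$

where

$$\Upsilon=\Delta_A^\top P^\circ+P_\star\Delta_A-P_\star(S^\circ-S_\star)P^\circ.$$

Put $W(r,t)=\Phi_\star(r,t)B_\star\in\mathbb R^{d\times p}$. Since $\Pi(T)=0$,

$$B_\star^\top\Pi(t)=\int_t^TW(r,t)^\top\Upsilon(r)\,\Phi^\circ(r,t)\,dr.$$

Now $K^\circ-K_\star=-\mathbf R^{-1}(\Delta_B^\top P^\circ+B_\star^\top\Pi)$ and $\|S^\circ-S_\star\|_F\le C\|\Delta_B\|_F$. All transition matrices have norm at most $C$. Therefore

$$\|K^\circ(t)-K_\star(t)\|_F^2\le C\|\Delta_B\|_F^2+C\int_t^T\big(\|\Delta_AW\|_F^2+\|W^\top P_\star(r)\Delta_A\|_F^2\big)dr.$$

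With integrals over $0\le t\le r\le T$, define

$$U=\iint P_\star(r)WW^\top P_\star(r)\,dr\,dt,\qquad V=\begin{bmatrix}\iint WW^\top dr\,dt&0\\0&I_p\end{bmatrix}.$$

The integrands have rank at most $p$ and norm at most $C$, which gives the norm and trace bounds. By (4.4), $r(\hat\Theta)\le CN(\Theta^\circ-\Theta_\star)^2$.

*The clipping.* If $\|E\|\le L$, then $\Theta_\star+E\in\mathcal K$. Projection onto $\mathcal K$ is nonexpansive, so $\Theta^\circ-\Theta_\star=E+F'$ with $\|F'\|_F\le\|F\|_F$. Since $N\le C\|\cdot\|_F$, part (ii) follows. Taking $E=0$ completes part (i). ∎

## 4.3 Main Results

Define the tail and transient complexities

$$\Lambda_1=\min\{ds,\,pc\},\qquad\Lambda_2=\min\{ds,\,psc\}.$$

They satisfy $p\le\Lambda_1\le\Lambda_2$. The first prices the noise, and the second prices a bias with arbitrary signs.

**Lemma 6 (Weight of the support).**

*(i) The quadratic form $N^2$, restricted to matrices supported on any subset of $\mathcal S$, has trace at most $C\Lambda_1$.*

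*(ii) There are deterministic weights $\varpi_{ij}\ge0$ with $\sum_{\mathcal S}\varpi_{ij}\le C\Lambda_2$ such that $N(E)^2\le\sum_{\mathcal S}\varpi_{ij}E_{ij}^2$ for every $E$ supported on $\mathcal S$.*

*Proof.* The trace in (i) is at most $\sum_{(i,j)\in\mathcal S}(U_{ii}+V_{jj})$. This is bounded both by $Cds$ and by $s\operatorname{tr}U+c\operatorname{tr}V\le Cpc$.

For (ii), constant weights give a total of $Cds$. Alternatively, a vector $v$ with at most $c$ nonzeros satisfies

$$v^\top Uv\le\Big(\sum_i|v_i|\sqrt{U_{ii}}\Big)^2\le c\sum_iU_{ii}v_i^2.$$

Apply this to the columns of $E$, and its analogue for $V$ to the rows. This gives the weights $cU_{ii}+sV_{jj}$, whose total is at most $sc(\operatorname{tr}U+\operatorname{tr}V)\le Cpsc$. Use the better of the two choices. ∎

**Theorem 1 (Actuator-dependent regret).** *Let Assumptions 1 and 2 hold, and let $0\le\Delta t\le\Delta_0(L)$. Fix $\delta\in(0,1)$ and $M\ge1$. With probability at least $1-\delta$, Algorithm 1 satisfies*

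$$R_M\le C\Big(\underbrace{\min\{ds,psc\}\log(ed/\delta)}_{\text{transient}}+\underbrace{\min\{ds,pc\}\log(eM)}_{\text{logarithmic tail}}\Big).$$

*The same bound holds for $\mathbb ER_M$. The constant $C$ depends only on $L$.*

*Proof.* The first $M$ episodes meet $\nu\le C\log(eM)$ batches. Since $n_{k+1}\le3n_k$ and batch $0$ costs at most $Cp\ell$,

$$R_M\le Cp\ell+3\sum_{k<\nu}n_k\,r(\hat\Theta_{k+1}). \tag{4.5}$$

All sums below are restricted to $k<\nu$. By (4.2) with $a=sc$, there is a constant $C_5\ge C_2$ such that

$$n_k\ge C_5sc\ell\quad\Longrightarrow\quad\sqrt{sc}\,(\lambda_k+3\tau_k)\le L. \tag{4.6}$$

Call these batches *final*. They are late because $c\ge s$.

*Failures and remainders.* On a failure event we use $r\le Cp$. The total early charge is at most $Cps^2\ell\,\mathbf 1_{\mathcal E^c}$, which is controlled by $\ell$. The total late charge is at most $Cp\sum_{k\text{ late}}n_k\mathbf 1_{\mathcal E_k^c}$. It is controlled by $1$, because $\mathbb P(\mathcal E_k^c)\le e^{-5\ell}n_k^{-5}$ and $\sum_kn_k^{-4}\le1$ for large $C_4$. By Proposition 2(ii) and Markov's inequality, $\sum_{k\text{ late}}\mathbf 1_{\mathcal E_k}n_k\|F_k\|_F^2$ is controlled by $\nu$. It remains to bound the other terms on the good events.

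*Non-final batches.* If $\Lambda_2=psc$, these batches contribute at most $Cp\cdot sc\ell$ to (4.5), by the bound $r\le Cp$.

Otherwise $\Lambda_2=ds$, and we use the Frobenius bound of Proposition 3(i). The early batches are controlled by $ds\ell$, by Proposition 1. There are at most $C\ell$ late non-final batches. Their biases $E_k$ contribute at most $Cds\ell$, by Proposition 2(i). Their noise $\sum_kn_k\|(\Xi_k)_{\mathcal S_k}\|_F^2$ is controlled by $ds\ell$, by Lemmas 3 and 4.

*Final batches.* The spectral norm of a matrix is at most the geometric mean of its largest absolute row and column sums. Hence $\|E\|\le\sqrt{sc}\,\|E\|_\infty$ for $E$ supported on $\mathcal S$. On $\mathcal E_k$, (4.6) then gives $\|(\Xi_k)_{\mathcal S_k}+E_k\|\le L$. Proposition 3(ii) yields

$$r(\hat\Theta_{k+1})\le C\big(N((\Xi_k)_{\mathcal S_k})^2+N(E_k)^2+\|F_k\|_F^2\big).$$

By Lemma 6(ii) and Proposition 2(i), the biases contribute at most

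$$C\sum_{(i,j)\in\mathcal S}\varpi_{ij}\sum_kn_k\mu_{k,ij}^2\le C\Lambda_2\ell.$$

For the noise, diagonalise $N^2$ on the matrices supported on the deterministic set $\mathcal S_k$:

$$N((\Xi_k)_{\mathcal S_k})^2=\sum_a\pi_{k,a}\langle H_{k,a},\Xi_k\rangle^2,\qquad\|H_{k,a}\|_F=1.$$

Lemma 6(i) gives $\sum_a\pi_{k,a}\le C\Lambda_1$. By Lemmas 3 and 4, the total noise contribution is controlled by $\Lambda_1(\nu+\ell)$.

We have bounded (4.5) by $C\Lambda_2\ell$ plus at most six variables, each controlled by $\Lambda_1\nu+\Lambda_2\ell$. Adding their expectations and taking a union bound proves both claims. ∎

For row-sparse systems, Theorem 1 gives $d\min\{s,p\}\log(eM)+ds\log(ed/\delta)$. This improves on (1.1) by a factor of order at least $\log M$.

For bounded $s$ and $c$, the bound is $O(p\log(edM/\delta))$. An example is a spring-mass chain of any length with $\mathbf Q=I$, $\mathbf R=I$, masses and stiffnesses in fixed positive ranges, and actuators on $p$ distinct masses.

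## 4.4 Matching the Upper Bound

Fix $L\ge3$ and $\Delta t=0$. Let $\mathfrak R_M$ be the minimax expected regret over all instances of Section 3.1 with given $d,p,s,c$. The cost matrices belong to the instance and are revealed to the agent. The agent may use any randomised non-anticipating rule with a well-posed closed loop, including rules that adapt within an episode. Its expected regret is its expected total cost minus $MJ_\star$.

**Theorem 2 (Lower bounds).** *There is an absolute constant $C$ for which the following hold.*

*(i) If $c\ge2$, $2p\le d$ and $M\ge C\Lambda_1^2$, then $\mathfrak R_M\ge C^{-1}\Lambda_1\log M$.*

*(ii) If $\min\{d,M\}\ge Cpc$, then*

$$\mathfrak R_M\ge\frac{psc}C\log\Big(1+\frac{\min\{d,M\}}{pc^2}\Big).$$

Both parts turn an agent into an estimator by regressing its controls on its states, as in Simchowitz & Foster (2020). Part (ii) adapts the hidden-support priors used for sparse matrices and sparse linear functionals by Cai & Zhou (2012) and Collier et al. (2017).

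*Proof.* Take $\sigma=T=1$, $\mathbf R=I$ and $x_0\sim\mathcal N(0,I)$. We place a prior on the dynamics and write $e_m(t)=u_m(t)-K_\star(t)x_m(t)$ in episode $m$. By Fact B.1, the Bayes regret is

$$\mathcal R=\sum_{m\le M}\mathbb E\int_0^1\|e_m(t)\|^2dt.$$

It suffices to bound $\mathcal R$ from below, and we may assume that it is finite.

**Part (i).** *The instances.* Let $s'=\min\{s,p\}$ and $D=\min\{(d-p)s',\,p(c-1)\}$. Then $\max\{p,\Lambda_1/2\}\le D\le\Lambda_1$. Take

$$A_\star=0,\qquad B_\star=\begin{bmatrix}I_p\\G\end{bmatrix},\qquad\mathbf Q=I.$$

With indices starting at zero, let $G$ be supported on the $D$ positions $(\lfloor a/s'\rfloor,\ a\bmod p)$ for $0\le a<D$. This pattern has at most $s$ entries per row and $c-1$ per column. Draw these entries independently and uniformly from $[-D^{-1/2},D^{-1/2}]$. Then $\|G\|\le1$, and both assumptions hold.

Let $g_t(y)=\tanh(\sqrt y(1-t))/\sqrt y$. The Riccati solution is $g_t(B_\star B_\star^\top)$, so the optimal gain is

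$$K_G(t)=-g_t(I+G^\top G)\,[\,I\ \ G^\top]=:[\,K_G^1\ \ K_G^2\,].$$

For $t\le1/2$, we have $\|(K^1_G)^{-1}\|\le C$. The identity

$$K_G^1(G-G')^\top=(K_G^2-K_{G'}^2)-(K_G^1-K_{G'}^1)G'^\top$$

therefore gives, for $G,G'$ in the support of the prior,

$$\|G-G'\|_F\le C\|K_G(t)-K_{G'}(t)\|_F. \tag{4.7}$$

All these gains act only on a fixed subvector $\bar x$ of at most $p+D\le2D$ coordinates.

*From regret to estimation.* Assume $\mathcal R\le D\log M$, since otherwise we are done. Let $\bar n=\lceil C_6D\log M\rceil$ for a large absolute constant $C_6$. Fix $t\le1/2$ and an integer $n$ with $\bar n\le n\le M/2$.

Let $x_m^\star$ be the optimally controlled state with the same initial state and noise as $x_m$. Grönwall's inequality gives

$$\sup_r\|x_m(r)-x_m^\star(r)\|^2\le C\int_0^1\|e_m(r)\|^2dr. \tag{4.8}$$

Given $G$, the vectors $x_m^\star(t)$ are independent centred Gaussians with a common covariance between $I/C$ and $CI$. By (4.8) and Markov's inequality, $\sum_m\|x_m(t)-x_m^\star(t)\|^2\le C\mathcal R\le Cn/C_6$ with probability at least $0.99$. Combining this with Fact B.3 and the triangle inequality gives, with probability at least $0.98$,

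$$\sum_{n<m\le2n}\bar x_m(t)\bar x_m(t)^\top\succeq\frac nC\,I.$$

Let $\hat G$ minimise $\sum_{n<m\le2n}\|u_m(t)-K_{G'}(t)x_m(t)\|^2$ over $G'$ in the support of the prior. On the last event, minimality and (4.7) give

$$\frac nC\|\hat G-G\|_F^2\le\sum_{n<m\le2n}\|(K_{\hat G}(t)-K_G(t))x_m(t)\|^2\le4\sum_{n<m\le2n}\|e_m(t)\|^2. \tag{4.9}$$

*Testing one entry.* Shift a free entry $G_{ij}$ by $\eta>0$. This changes one drift coordinate by $\eta u_j$. Decompose

$$u_m=K_Gx_m^\star+K_G(x_m-x_m^\star)+e_m.$$

By (4.8), the KL divergence between the laws of the first $2n$ episodes, averaged over the prior, is at most $C\eta^2(n+\mathcal R)\le C\eta^2n$.

No estimate lies strictly within $\eta/2$ of both values of the entry. The two success probabilities therefore sum to at most $1+\mathrm{TV}$. Average this over those $G$ whose shift remains in the support, which excludes prior mass $\eta\sqrt D/2$. We obtain

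$$\mathbb P\big(|\hat G_{ij}-G_{ij}|<\eta/2\big)\le\tfrac12+C\eta\sqrt n+\tfrac12\eta\sqrt D\le0.6$$

when $\eta$ is a sufficiently small constant multiple of $n^{-1/2}$.

Each of the $D$ entries thus has error at least $\eta/2$, while (4.9) holds, with probability at least $0.38$. It follows that $\mathbb E\sum_{n<m\le2n}\|e_m(t)\|^2\ge D/C$. Integrate over $t\le1/2$ and sum over $n=\bar n,2\bar n,4\bar n,\dots$. When $M\ge C\Lambda_1^2$, there are $\lfloor\log_2(M/\bar n)\rfloor\ge(\log M)/C$ such disjoint blocks. This proves (i).

**Part (ii).** *The instances.* Let $b=\lfloor\min\{d,M\}/(C_7pc)\rfloor\ge1$ for a large absolute constant $C_7\ge4$. Use state blocks $x^1\in\mathbb R^p$, $y\in\mathbb R^{2pbc}$ and $v\in\mathbb R^{psb}$, with

$$dx^1=u\,dt+dw^1,\qquad dy=Gv\,dt+dw^y,\qquad dv=dw^v.$$

These occupy at most $4pbc\le d$ coordinates. The remaining coordinates have no drift and no cost.

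Assign to each actuator $c$ groups of $2b$ rows of $G$, and $s$ layers of $b$ columns. For every group and layer of the same actuator, independently choose a uniformly random injection from the layer into the group. Give each column $j$ an independent fair bit $\omega_j\in\{0,1\}$. Put the value $\eta\omega_j$ in the $c$ rows matched to column $j$, and zero elsewhere, where

$$\eta^2=\frac{\log(1+b/(2c))}{15M}.$$

Rows have at most $s$ nonzeros and columns at most $c$. Also $\|G\|^2\le sc\eta^2\le sb/M\le1$.

Let row $a$ of $W\in\mathbb R^{p\times2pbc}$ equal $(2bc)^{-1/2}$ on the coordinates of $y$ assigned to actuator $a$, and zero elsewhere. Take the state cost $\|x^1+Wy\|^2$. Then $\|\mathbf Q\|=2$ and $B_\star^\top\mathbf QB_\star=I$, so both assumptions hold.

The process $x^1+Wy$ has drift $u+WGv$, and $v$ has no drift. The Riccati equation gives the optimal control

$$-\psi(t)(x^1+Wy)-\phi(t)WGv,$$

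where $-\dot\psi=1-\psi^2$, $-\dot\phi=\psi(1-\phi)$ and $\psi(1)=\phi(1)=0$. Thus $\phi(t)=1-1/\cosh(1-t)\ge0.1$ for $t\le1/2$. Column $j$ of $WG$ equals $\omega_j\eta\sqrt{c/(2b)}$ times a known coordinate vector. In particular, the optimal gain depends on $G$ only through the bits.

*From regret to estimation.* Fix $t\le1/2$. Let $\hat\omega$ be the bit vector whose optimal gain best fits the pairs $(x_m(t),u_m(t))_{m\le M}$ in least squares. Since $M\ge C_7psb$, Fact B.3 gives $\sum_mv_m(t)v_m(t)^\top\succeq MI/2$ with probability at least $0.99$. On this event, the argument for (4.9) gives

$$\sum_m\|e_m(t)\|^2\ge\frac{M\eta^2c}{Cb}\,\#\{j:\hat\omega_j\ne\omega_j\}. \tag{4.10}$$

*Testing one bit.* By Girsanov's theorem, the likelihood of $G$ depends on the data only through the paths of $(y,v)$. No control affects these paths. Fix $j$. Condition on the initial states, all paths of $v$, and the bits and matched rows of all other columns. The $c$ rows matched to $j$ are then independent, and each is uniform on $b+1$ candidates in its group.

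Subtract the known drift of the other columns from $y$. If $\omega_j=0$, the remaining increments are Brownian. If $\omega_j=1$, one random candidate in each group also has drift $\eta v_j$. Let $\mathcal J=\sum_m\int_0^1v_{m,j}^2\,dt$. The likelihood ratio is a product over groups. Each factor averages $b+1$ independent variables with mean $1$ and second moment $e^{\eta^2\mathcal J}$ under $\omega_j=0$. Hence

$$1+\chi^2=\Big(1+\frac{e^{\eta^2\mathcal J}-1}{b+1}\Big)^c.$$

Since $\mathbb E\mathcal J=3M/2$, we have $\mathcal J\le15M$ with probability at least $0.9$. In that case $1+\chi^2\le(1+1/(2c))^c\le e^{1/2}$, so $\mathrm{TV}\le0.41$. Every estimator therefore errs on $\omega_j$ with probability at least $0.9\cdot0.59/2>0.26$.

Each of the $psb$ bits is thus wrong, while (4.10) holds, with probability at least $1/4$. Taking expectations and integrating over $t\le1/2$ gives

$$\mathcal R\ge\frac{M\eta^2psc}C\ge\frac{psc}C\log\Big(1+\frac b{2c}\Big).$$

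Finally, use $b\ge\min\{d,M\}/(2C_7pc)$ and $\log(1+x/a)\ge\log(1+x)/a$ for $a\ge1$. ∎

**Corollary 1 (Minimax rates).** *Let $L\ge3$ and $\Delta t=0$.*

*(i) **Row sparsity.** If $c=d$, $2p\le d$ and $M\ge\max\{C\Lambda_1^2,(ed)^{s/p}\}$, then*

$$\mathfrak R_M\asymp d\min\{s,p\}\log M.$$

*(ii) **Few actuators.** Fix $\alpha>0$. If $c\ge2$, $\min\{d,M\}\ge d^\alpha pc^2$ and $d$ is sufficiently large in terms of $\alpha$, then*

$$\mathfrak R_M\asymp pc\log M+psc\log d.$$

*The implied constants depend only on $L$ and, in (ii), on $\alpha$.*

*Proof.* The upper bounds follow from Theorem 1 with $\delta=1/2$. In (i), the conditions on $M$ make the transient at most a constant times the tail, and Theorem 2(i) applies.

In (ii), we have $\Lambda_1=pc$, $\Lambda_2=psc$ and $2p\le d$. Theorem 2(ii) gives the term $psc\log d$. If $M\ge C\Lambda_1^2$, Theorem 2(i) gives the other term. Otherwise $\log M\le C\log d$, so that term is already covered. ∎

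# 5 Conclusion

## 5.1 Summary

For self-exploring sparse systems of bounded scale, logarithmic regret needs no assumption on the realised design. Its coefficient is at most of order $\min\{ds,pc\}$. When the columns are sparse, the state dimension enters only through an additive logarithmic transient. Under continuous observation, these rates are minimax in the regimes of Corollary 1.

## 5.2 Limitations

The guarantees concern Algorithm 1 and do not give a sharper analysis of SAMBL. Our assumptions constrain the system, whereas the statistical assumptions of Kirschstein (2026) constrain a run, and we do not claim that one set implies the other. The agent must know $L$ and $s$, and the constants may grow rapidly with $L$.

We treat the numerical subroutines as exact. For $\Delta t>0$, we use the Euler–Maruyama data model and do not account for the bias of sampling an exact diffusion. The lower bound on the transient uses a non-diagonal state cost.

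## 5.3 Future Work

- **The remaining regimes.** We have not determined the optimal transient for $\mathbf Q=I$, or outside the range of Corollary 1(ii).
- **Unknown sparsity.** The value of $s$ is used only to switch estimators, so a data-driven switch would remove this input.
- **Long episodes.** Stability assumptions may allow constants that are polynomial in $T$.
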